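\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{alemma}{Lemma}[section]

\title{Learning about a non-Markov state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A Bayesian agent with quadratic losses buys Gaussian signals of a changing state at equally spaced dates, at a cost linear in their precisions.
His Gaussian prior is equivalent to one with stationary differences of some order and nondegenerate initial values.
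I derive a unique steady-state precision for each discount factor and show that the myopic precisions always converge to their steady state.
The forward-looking precisions converge under further conditions.
But for every discount factor in $(0,1)$, there is a prior under which the agent optimally buys information at odd dates and never at even dates.
\end{abstract}

\section{Introduction}

This paper asks whether an agent who pays to track a changing state settles into a steady rate of learning.
\citet{Davies2024} shows that he does when the state is a Brownian motion.
Whether myopic or forward-looking, the agent waits for his posterior variance to reach a target and then holds it there.
\citet{Davies2026} obtains a similar rule for AR(1) states.
Both analyses use the Markov property, which lets a single variance summarize all past purchases.
Many states lack this property:
\begin{itemize}
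\item \emph{Several components}: Income mixes permanent and transitory shocks that are not observed separately.
\item \emph{Seasonality}: Demand may resemble its level a year ago more than its level a quarter ago.
\item \emph{Long memory}: Shocks to volatility can fade more slowly than any geometric sequence.
\end{itemize}

Section~\ref{sec:model} presents Davies's model with equally spaced dates and a larger class of priors, which I call \emph{admissible}.
It contains every stationary Gaussian process, and every Gaussian process with stationary increments and an independent, nondegenerate initial value.

Section~\ref{sec:steady} defines the steady-state precision in terms of the state's spectral density.
Proposition~\ref{prop:steady} shows that it is unique for every admissible prior and discount factor.

Sections~\ref{sec:myopic} and~\ref{sec:forward} establish my main result: \emph{the optimal precisions converge under every admissible prior if and only if the agent is myopic.}
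Proposition~\ref{prop:myopic} gives the ``if'' part.
It follows from an inequality that bounds the gap between two myopic agents' purchases by the divergence between their priors.
Proposition~\ref{prop:cycle} gives the ``only if'' part by constructing an optimal cycle for each positive discount factor.

Proposition~\ref{prop:forward} limits when such cycles can occur.
Suppose the myopic steady-state precision is positive.
Then the forward-looking precisions converge if the agent is impatient enough.
Under eigenvalue bounds on the prior, they also converge if he is patient enough or if information is cheap enough.

Section~\ref{sec:literature} compares these results with earlier work, and Section~\ref{sec:conclusion} lists open questions.
All proofs are in Appendix~\ref{sec:proofs}.

\section{Model}
\label{sec:model}

\subsection{The agent's environment}

\paragraph{States and signals}
The states $\theta_1,\theta_2,\ldots$ are jointly normal.
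Their means play no role, so all priors in this paper have mean zero.
Let $K_m$ be the prior covariance matrix of $(\theta_1,\ldots,\theta_m)$.

At date $n\in\N$ the agent chooses a precision $p_n\ge0$ and sees $s_n=\theta_n+\varepsilon_n$.
The errors $\varepsilon_n\sim\mathcal N(0,1/p_n)$ are independent of each other and of the states, and $p_n=0$ means that he sees nothing.
Let $\Hcal_n=\{s_1,\ldots,s_n\}$.
Given a \emph{policy} $p=(p_n)_{n\in\N}$, let $\Sigma_m(p)$ be the covariance matrix of $(\theta_1,\ldots,\theta_m)$ given $\Hcal_m$.
For $n\le m$, define
\[ C_{mn}(p)=\Cov(\theta_m,\theta_n\mid\Hcal_m),\qquad V_n(p)=\Var(\theta_n\mid\Hcal_n),\qquad R_n(p)=\Var(\theta_n\mid\Hcal_{n-1}). \]
Thus $1/V_n=1/R_n+p_n$.
I set $C_{mn}=0$ for $n\le0$, and identify a number $q>0$ with the constant policy $(q,q,\ldots)$.

\paragraph{Payoffs}
The agent bears the squared error of his estimate of $\theta_n$ and pays $c>0$ per unit of precision.
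So his expected cost at date $n$ is $V_n+cp_n$.
A \emph{myopic} agent has discount factor $\delta=0$ and minimizes this cost date by date.
A \emph{forward-looking} agent has $\delta\in(0,1)$ and minimizes
\[ \Psi(p)=\sum_{n\ge1}\delta^{n-1}\bigl(V_n(p)+cp_n\bigr). \]
I write $p^*$ and $p^\dag$ for their optimal policies.
Posterior variances depend only on precisions, so neither agent gains from conditioning on signals' realizations.

\subsection{Discussion of modeling assumptions}

\paragraph{Admissible priors}
Write $\Delta\theta_n=\theta_n-\theta_{n-1}$.
A Gaussian law is a \emph{reference law} if, for some $d\ge0$, the sequence $(\Delta^d\theta_n)_{n>d}$ is stationary and $\theta_1,\ldots,\theta_d$ are iid standard normals independent of it.
A Gaussian prior is \emph{admissible} if it is equivalent to (has the same null sets as) a reference law.

Equivalence removes the special choice of initial values.
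It suffices that the $d$th differences are stationary and that $(\theta_1,\ldots,\theta_d)$ has a nonsingular covariance matrix given them.
So all stationary processes are admissible, as are all processes with stationary increments to which an independent initial value with positive variance is added.
This covers the Brownian, Ornstein-Uhlenbeck (OU), and linear processes in \citet{Davies2024}, fractional Brownian motion, and their independent sums.
Equivalence also admits stable AR(1) processes that start away from their stationary distribution.

\paragraph{The spectral density}
An integral sign without limits means $\frac1{2\pi}\int_{-\pi}^{\pi}\cdot\,\mathrm d\omega$.
Let $f_d$ be the density of the absolutely continuous part of the spectral measure of $(\Delta^d\theta_n)$ under the reference law, scaled so that unit white noise has density one.
Define
\[ f(\omega)=\frac{f_d(\omega)}{|1-e^{i\omega}|^{2d}}. \]
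I do not restrict the singular part of the spectral measure.
The integral $\int f$ is infinite for a Brownian motion, equals the prior variance for a stationary OU process, and is zero for a linear process.

\paragraph{Regular priors}
One result needs more structure.
A prior is \emph{regular} if the eigenvalues of the matrices $K_m$ are bounded away from zero and, for some $r\ge1$, those of the covariance matrices of $(\Delta^r\theta_n)_{r<n\le m}$ are bounded above, both uniformly in $m$.
The Brownian, fractional Brownian, and OU priors above are regular.

\section{Steady-state precisions}
\label{sec:steady}

A small increase in $p_n$ lowers $V_m$ at the rate $C_{mn}^2$.
So the marginal benefit of precision at date $n$ is
\[ B_n(p)=\sum_{m\ge n}\delta^{m-n}C_{mn}(p)^2. \]

\begin{lemma}
\label{lem:foc}
For every Gaussian prior and $\delta\in[0,1)$, there is a unique optimal policy.
It is the only policy such that, for each $n\in\N$,
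\begin{equation}
B_n(p)\le c,\quad\text{with equality if }p_n>0. \label{eq:foc}
\end{equation}
It satisfies $V_n\le\sqrt c$ and $p_n\le1/((1-\delta)\sqrt c)$.
\end{lemma}

A steady state is a constant precision that satisfies~\eqref{eq:foc} in the long run.
For $q>0$ and $|z|<1$, define
\begin{equation}
\ell(z)=\int\frac{\log(1+qf(\omega))}{1-ze^{-i\omega}}
\qquad\text{and}\qquad
G(z)=\sum_{k\ge0}G_k(q)z^k=\frac{1-e^{-\ell(z)}}{q}. \label{eq:G}
\end{equation}
The function $qG$ is the classical Wiener-Kolmogorov filter for a state observed in white noise.
Lemma~\ref{lem:constant} confirms that it describes long-run beliefs under every admissible prior.

\begin{lemma}
\label{lem:constant}
If the prior is admissible and $q>0$, then $\sum_{k\ge0}\bigl(C_{n,n-k}(q)-G_k(q)\bigr)^2\to0$ as $n\to\infty$.
\end{lemma}

Hence $V_n(q)\to G_0(q)$ and $B_n(q)\to\Phi_\delta(q)$, where
\[ \Phi_\delta(q)=\sum_{k\ge0}\delta^kG_k(q)^2. \]
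I also use this notation with $\delta=1$.

\begin{proposition}
\label{prop:steady}
Suppose the prior is admissible and $\delta\in[0,1)$.
If $\int f>0$, then $\Phi_\delta$ is continuous and strictly decreases to zero.
So the equation
\begin{equation}
\Phi_\delta(q)=c \label{eq:steady}
\end{equation}
has at most one solution.
Let $\bar p(\delta)$ be this solution, or zero if there is none.
Then $\bar p(0)>0$ if and only if $\int f>\sqrt c$, and $\bar p(\delta)$ is nondecreasing in $\delta$.
Where $\bar p(\delta)>0$, the steady-state variance $\bar V(\delta)=G_0(\bar p(\delta))$ and cost $\bar V(\delta)+c\bar p(\delta)$ are nonincreasing in $\delta$.
\end{proposition}

For example, suppose $\theta_{n+1}$ equals $\rho\theta_n$ plus an independent shock with variance $\sigma^2$.
Then $C_{m+1,n}=\rho(V_{m+1}/R_{m+1})C_{mn}$, so the $G_k$ are geometric and~\eqref{eq:steady} becomes
\[ \frac1c=\frac1{\bar V^2}-\frac{\delta\rho^2}{(\rho^2\bar V+\sigma^2)^2}. \]
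This is the equation in \citet{Davies2024} when $\rho=1$ and in \citet{Davies2026} when $\rho\in(0,1)$.
Proposition~\ref{prop:steady} shows that his finding that patience lowers steady-state costs holds, weakly, without the Markov property.
It remains to ask whether the agent approaches the steady state.

\section{Optimal myopic precisions}
\label{sec:myopic}

\citet[Lemma~1]{Davies2024} shows that
\begin{equation}
p_n^*=\max\left\{\frac1{\sqrt c}-\frac1{R_n},0\right\}\qquad\text{and}\qquad V_n=\min\{R_n,\sqrt c\}. \label{eq:myopic}
\end{equation}
In general $R_n$ depends on every earlier precision.
Large purchases depress later ones with arbitrary lags, so one might expect lasting oscillations.
I rule them out by comparing agents with different priors.

Let $J(\mathbb P,\mathbb P')$ be the \emph{Jeffreys divergence}: the sum of the two Kullback-Leibler divergences between $\mathbb P$ and $\mathbb P'$.
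For Gaussian laws, it is finite exactly when they are equivalent \citep{Hajek1958}.

\begin{proposition}
\label{prop:merge}
Let $p$ and $p'$ be the myopic policies under any two Gaussian priors $\mathbb P$ and $\mathbb P'$, with the same cost $c$.
Then
\[ c\sum_{n\ge1}(p_n-p_n')^2\le2J(\mathbb P,\mathbb P'). \]
The constant $2$ cannot be lowered.
\end{proposition}

Intuitively, the agents buy different amounts only when one is less certain about the current state.
That agent buys more, which brings their posterior covariances closer together.
So each disagreement uses up part of the initial divergence.

Now compare an agent with himself one date later.
If his prior is admissible, then the two selves hold equivalent beliefs about the states ahead of them.
So their purchases merge.

\begin{proposition}
\label{prop:myopic}
Suppose the prior is admissible.
Then $\sum_n(p_{n+1}^*-p_n^*)^2<\infty$ and $p_n^*\to\bar p(0)$.
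In particular:
\begin{enumerate}
\item[(i)] If $\int f\le\sqrt c$, then $p_n^*\to0$.
\item[(ii)] If $\int f>\sqrt c$, then $p_n^*>0$ and $V_n=\sqrt c$ at all but finitely many dates, and $p_n^*$ converges to the unique $q>0$ that solves
\[ 1-\exp\left(-\int\log(1+qf)\right)=q\sqrt c. \]
\end{enumerate}
\end{proposition}

For equally spaced dates, part~(ii) extends the second stage of Davies's Brownian strategy to all admissible priors with $\int f>\sqrt c$.
Part~(i) proves that the demand for information about a linear process vanishes, which he argues informally.

The first stage does not extend, because the agent may pause after he starts buying.
Let $c<1$ and let the state be stationary with autocovariances $\rho^{|k|}(3+(-1)^k)/4$.
If $\rho=1$, then the agent buys at dates 1 and 2, and $\theta_3=\theta_1$ implies $R_3<V_1=\sqrt c$.
By continuity, he also buys twice and then pauses when $\rho$ is just below one.
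But then $\int f=1$, so he eventually buys at every date.

\section{Optimal forward-looking precisions}
\label{sec:forward}

\subsection{Convergence}

\begin{proposition}
\label{prop:forward}
Suppose the prior is admissible, $\int f>\sqrt c$, and $\delta\in(0,1)$.
If $p_n^\dag$ converges, then its limit is $\bar p(\delta)>0$ and $V_n\to\bar V(\delta)$.
It converges in each of the following cases:
\begin{enumerate}
\item[(i)] $\delta$ is close enough to zero;
\item[(ii)] the prior is regular and $\delta$ is close enough to one;
\item[(iii)] $K_m\succeq\lambda I$ for all $m$ and some $\lambda>2\sqrt c$, with $\delta$ arbitrary.
\end{enumerate}
The thresholds in (i) and (ii) depend on the prior and on $c$.
\end{proposition}

An impatient agent inherits the myopic agent's stability.
A patient agent avoids fluctuations because his costs are convex in his precisions.
When information is cheap, he relies mostly on the current signal and so his choices interact weakly.

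\subsection{Cycles}

Proposition~\ref{prop:cycle} shows that parts~(i) and~(ii) cannot be joined to cover all discount factors.

\begin{proposition}
\label{prop:cycle}
Let $\delta\in(0,1)$ and $c>0$.
There is an admissible, regular prior with $\int f>\sqrt c$, and a number $q>0$, such that
\[ p_n^\dag=\begin{cases}q&\text{if $n$ is odd}\\0&\text{if $n$ is even.}\end{cases} \]
Under this prior, $(\theta_n)_{n\ge L}$ is a stationary moving average for some finite $L$.
\end{proposition}

The state in my construction has a seasonal component with a period close to four.
The prior is the belief of an agent who has always bought at odd dates in the past.
Those purchases leave his errors at odd dates more informative about future states than his errors at even dates, so he wants to keep alternating.
Agents with the same prior and cost converge to a positive precision if they are myopic, very impatient, or very patient.
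Thus stability is not monotone in patience.

\section{Related literature}
\label{sec:literature}

The closest papers are by \citet{Davies2024,Davies2026}, from whom I take the model and the rule~\eqref{eq:myopic}.
The first paper gives a recursion for the myopic precisions under any Gaussian prior, but does not determine their limit in general.
\citet{Weber2018} derive a variance-leveling policy for a linear-quadratic control problem.
\citet{Knochenhauer2024} prove convergence to a steady state for a hidden OU process with strictly convex costs.
These solutions reduce the agent's problem to controlling one variance.
My priors need not have any finite-dimensional state.

\citet{Mackowiak2018} allow ARMA states, but their agent designs signals subject to an entropy constraint.
\citet{Das2021} choose sensor precisions for state-space models by convex programming.
Recurring pauses in learning arise in \citet{Dance2019}, where the choice of observation is discrete, and in \citet{Barilla2025}, where updating has a fixed cost.
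My cycle occurs in a convex problem with neither feature.

Proposition~\ref{prop:merge} is related to the merging of opinions \citep{Blackwell1962} and to filter stability.
\citet{Bougerol1993} shows that Kalman updates contract covariance matrices, and \citet{Clark1999} use relative entropy to compare filters with different priors.
Those papers hold the observation process fixed, whereas my two agents choose different signals.

Proposition~\ref{prop:forward}(ii) is a turnpike theorem in the tradition of \citet{Scheinkman1976}, and its proof adapts that literature's idea of measuring the value lost by departing from the steady state.
\citet{Benhabib1985} and \citet{Boldrin1986} show that discounting permits cycles in concave growth models.

\section{Conclusion}
\label{sec:conclusion}

With equally spaced dates, myopic learning settles down under every admissible prior, at a rate of purchase determined by the spectral density.
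Forward-looking learning has a unique steady state but need not approach it.

I do not classify the priors under which convergence holds for every discount factor.
Nor do I show that cycles can arise from a prior that is stationary from the first date.
These questions, and long-run behavior under irregular dates, remain open.

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Ancillary results}

I use four classical facts.
\begin{enumerate}
\item[(F1)] Equivalent Gaussian laws have finite Jeffreys divergence \citep{Hajek1958}.
\item[(F2)] Suppose the spectral measure of a stationary sequence has absolutely continuous part with density $h$.
The error variance of the best linear one-step forecast from $n$ past values tends to $\exp\int\log h$ \citep{Grenander1958}.
\item[(F3)] A polynomial divided by an outer function lies in the Hardy space $H^2$ if its boundary values are square integrable \citep[Chapter~2]{Duren1970}.
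\item[(F4)] If a power series has absolutely summable coefficients and no zero in the closed unit disc, then its reciprocal is a power series with absolutely summable coefficients \citep{Wiener1932}.
\end{enumerate}
I also use an elementary test for equivalence.
Two laws are equivalent if they agree on all but finitely many coordinates and, given those coordinates, the remaining ones are nonsingular normal under both.

\begin{alemma}
\label{lem:identities}
Let $p$ and $q$ be policies and $x=p-q$.
Fix $m$, let $u_j=x_jC_{mj}(q)$ for $j\le m$, and define $D_m(p,q)=u^T\Sigma_m(p)u\ge0$.
Then:
\begin{enumerate}
\item[(a)] $V_m(p)=V_m(q)-\sum_{j\le m}x_jC_{mj}(q)^2+D_m(p,q)$.
\item[(b)] $\bigl(C_{mn}(p)-C_{mn}(q)\bigr)^2\le V_n(p)D_m(p,q)$ for $n\le m$.
\item[(c)] $\E[\theta_m\mid\Hcal_m]=\sum_{j\le m}p_jC_{mj}(p)s_j$ under $p$, and $\sum_{j\le m}p_jC_{mj}(p)^2\le V_m(p)$.
\item[(d)] If $p_j\ge b>0$ for $n_0\le j\le m$, then
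\[ D_m(p,q)\le\frac2b\sum_{j=n_0}^mu_j^2+2\Bigl(\sum_{j<n_0}|u_j|\sqrt{\Var(\theta_j)}\Bigr)^2. \]
\end{enumerate}
\end{alemma}

\begin{proof}
Let $P$ and $X$ be the diagonal matrices with entries $p_j$ and $x_j$.
The matrix $\Sigma_m(p)=K_m(I+PK_m)^{-1}$ is continuous in $K_m$, so we may assume that $K_m$ is invertible.
Then $\Sigma_m(p)=(K_m^{-1}+P)^{-1}$ and $\Sigma_m(q)-\Sigma_m(p)=\Sigma_m(p)X\Sigma_m(q)$.
The last column of this identity reads
\[ C_{mn}(q)-C_{mn}(p)=[\Sigma_m(p)u]_n. \]
The Cauchy-Schwarz inequality and $[\Sigma_m(p)]_{nn}\le V_n(p)$ give~(b).
Taking $n=m$ gives $V_m(q)-V_m(p)=\sum_jC_{mj}(p)u_j$, and substituting for $C_{mj}(p)$ gives~(a).

The posterior mean vector is $\Sigma_m(p)Ps$, and $\Sigma_m(p)P\Sigma_m(p)\preceq\Sigma_m(p)$.
This gives~(c).
For~(d), note that $D_m=\Var(\sum_ju_j\theta_j\mid\Hcal_m)$.
Split the sum at $n_0$, and estimate $\theta_j$ by $s_j$ for $j\ge n_0$ and by zero otherwise.
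\end{proof}

The next two lemmas use Lemmas~\ref{lem:foc} and~\ref{lem:constant} and Proposition~\ref{prop:steady}, whose proofs do not depend on them.

\begin{alemma}
\label{lem:lower}
Suppose the prior is admissible and $p$ is optimal for some $\delta\in[0,1)$.
If $p_{n-k}\to a$ for every $k\ge0$ along a subsequence of dates $n$, then $a\ge\bar p(0)$.
\end{alemma}

\begin{proof}
Let $q>a$.
The policy $p$ is bounded and $V_n(p)\le\sqrt c$.
So Lemmas~\ref{lem:identities}(a) and~\ref{lem:constant}, applied along the subsequence, give $\sqrt c\ge G_0(q)+(q-a)\Phi_1(q)$.
Thus $\Phi_0(q)\le c$ for every $q>a$.
\end{proof}

Given $p$ and $q$, let $p^T$ be the policy that equals $p$ before date $T$ and $q$ from date $T$ on.

\begin{alemma}
\label{lem:turnpike}
Suppose the prior is admissible, $\delta\in(0,1)$, $p=p^\dag$, and $q=\bar p(\delta)>0$.
Let $g,\kappa>0$ satisfy $K_m\succeq I/g$ for all $m$, and $\Sigma_m(p^T)\preceq I/\kappa$ for all large $T$ and all $m\ge T$.
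If
\begin{equation}
g\bigl(\Phi_1(q)-c\bigr)<\kappa c, \label{eq:gap}
\end{equation}
then $p_n\to q$.
\end{alemma}

\begin{proof}
Let $x=p-q$ and $y_j=x_j^2/(g+p_j)$, with $y_j=0$ for $j\le0$.
Both sequences are bounded.
Since $K_m^{-1}\preceq gI$, we have $D_m(p,q)\ge\sum_{j\le m}C_{mj}(q)^2y_j$.

Let $\tilde P$ be the diagonal matrix of the precisions in $p^T$.
Then $\Sigma_m(p^T)^{-1}$ dominates both $\kappa I$ and $\tilde P$, and hence their weighted average $\frac{\kappa}{g+\kappa}(gI+\tilde P)$.
So $D_m(p^T,q)\le(1+g/\kappa)\sum_{j<T}C_{mj}(q)^2y_j$.

By Lemma~\ref{lem:identities}(a), the inequality $\Psi(p)\le\Psi(p^T)$ says that
\[ \sum_{j\ge T}\delta^{j-T}x_j\bigl(c-B_j(q)\bigr)+\sum_{m\ge T}\delta^{m-T}\bigl(D_m(p,q)-D_m(p^T,q)\bigr)\le0. \]
The first sum vanishes as $T\to\infty$ because $B_j(q)\to c$.
Inserting the two bounds and using Lemma~\ref{lem:constant} gives
\begin{equation}
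(1-\delta)\sum_{i\ge0}\delta^iy_{T+i}\le\sum_{k\ge1}\alpha_ky_{T-k}+o(1),
\quad\text{where}\quad
\alpha_k=\frac{g(1-\delta)}{\kappa c}\sum_{i\ge0}\delta^iG_{k+i}(q)^2. \label{eq:conv}
\end{equation}
By~\eqref{eq:gap}, these weights have sum $\alpha=\frac{g}{\kappa c}\sum_l(1-\delta^l)G_l(q)^2<1$.

Suppose $y_n\not\to0$.
A diagonal argument gives dates $T_i\to\infty$ such that $y_{T_i+n}\to\hat y_n$ for each $n\in\Z$, with $\hat y_0>0$.
Then $\hat y$ satisfies~\eqref{eq:conv} for all $T\in\Z$, without the $o(1)$ term.
Let $Y_L$ be the supremum of its sums over $L$ consecutive dates.
Shifting a window by $i$ dates changes such a sum by at most $i\sup\hat y$.
So summing~\eqref{eq:conv} over a window gives
\[ Y_L\le\alpha Y_L+\frac{\delta}{1-\delta}\sup\hat y. \]
Thus $Y_L$ is bounded in $L$ and $\hat y$ is summable.
Summing~\eqref{eq:conv} over $\Z$ now gives $\sum\hat y_n\le\alpha\sum\hat y_n$, a contradiction.
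Hence $y_n\to0$, and so $x_n\to0$.
\end{proof}

\subsection{Main results}

\begin{proof}[Proof of Lemma~\ref{lem:foc}]
Any policy satisfying~\eqref{eq:foc} has $V_n^2\le B_n\le c$.
By Lemma~\ref{lem:identities}(c), it also has $cp_n=p_nB_n\le\sum_{m\ge n}\delta^{m-n}V_m\le\sqrt c/(1-\delta)$.
If $\delta=0$, then~\eqref{eq:foc} is equivalent to~\eqref{eq:myopic}.
So let $\delta>0$.

Constant policies have finite cost because $V_n(q)\le1/q$.
The sublevel sets of $\Psi$ are bounded in each coordinate and, by Fatou's lemma, closed under coordinatewise limits.
So a minimizer exists.
Adding $h$ to $p_n$ changes $V_m$, for $m\ge n$, by
\[ -\frac{hC_{mn}^2}{1+h[\Sigma_m]_{nn}},\qquad\text{where }0\le[\Sigma_m]_{nn}\le\Var(\theta_n). \]
Letting $h\to0$ from above, and from below if $p_n>0$, shows that every minimizer satisfies~\eqref{eq:foc}.

Conversely, let $p$ satisfy~\eqref{eq:foc} and let $p'$ be a minimizer.
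Both are bounded, so Lemma~\ref{lem:identities}(a) gives
\[ \Psi(p')-\Psi(p)=\sum_n\delta^{n-1}(p_n'-p_n)\bigl(c-B_n(p)\bigr)+\sum_m\delta^{m-1}D_m(p',p). \]
Every term is nonnegative and so must be zero.
Suppose the policies first differ at date $n$.
Then $\Var(\theta_n)>0$, since otherwise $B_n=0$ and both precisions are zero.
But then $D_n(p',p)=(p_n'-p_n)^2V_n(p)^2V_n(p')>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:constant}]
The functions $\log|1-e^{i\omega}|$ and $\log(1+qf)$ are integrable, and the first has integral zero.
The function $2\re\ell-\ell(0)$ is the Poisson integral of $\log(1+qf)$.
So $a=e^{\ell(0)-\ell}$ is a bounded outer function with $a(0)=1$.
On the unit circle it satisfies
\[ |a|^2(f+1/q)=\tau,\qquad\text{where }\tau=e^{\ell(0)}/q. \]

Under the reference law, $(\Delta^ds_n)_{n>d}$ is stationary, and the absolutely continuous part of its spectral measure has density $|1-e^{i\omega}|^{2d}(f+1/q)$.
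Let $\tilde\nu_n=\sum_k\tilde a_{nk}s_{n-k}$ be the residual from regressing $\Delta^ds_n$ on its predecessors under this law, and let $\tilde\tau_n$ be its variance.
Then $\tilde\tau_n\to\tau$ by~(F2).
The polynomial $\tilde a_n(z)=\sum_k\tilde a_{nk}z^k$ is divisible by $(1-z)^d$ and has $\tilde a_n(0)=1$.
Dropping the singular part of the spectral measure and using~(F3) gives
\[ \tilde\tau_n\ge\int|\tilde a_n|^2(f+1/q)=\tau\int|\tilde a_n/a|^2=\tau\left(1+\int|\tilde a_n/a-1|^2\right). \]
Since $a$ is bounded, $\tilde a_n\to a$ in $H^2$.

Now let $\nu_n=s_n-\E[s_n\mid\Hcal_{n-1}]=\sum_ka_{nk}s_{n-k}$ have variance $\tau_n$ under the actual prior.
Let $\tilde{\mathbb Q}$ be the law of the signals under which their $d$th differences have the stationary law above and $s_1,\ldots,s_d$ are iid standard normals independent of them.
Under the reference law, the covariance matrix of $(s_1,\ldots,s_d)$ given these differences dominates $I$.
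So $\tilde{\mathbb Q}$ is equivalent to the signals' reference law, and hence to their actual law.
By~(F1) and the chain rule for Kullback-Leibler divergence,
\[ \sum_{n>d}\left(\frac{\tau_n}{\tilde\tau_n}-1-\log\frac{\tau_n}{\tilde\tau_n}+\frac{\E[(\nu_n-\tilde\nu_n)^2]}{\tilde\tau_n}\right)<\infty. \]
The signal errors alone contribute $\sum_k(a_{nk}-\tilde a_{nk})^2/q$ to $\E[(\nu_n-\tilde\nu_n)^2]$.
So $\tau_n\to\tau$, and $a_n(z)=\sum_ka_{nk}z^k$ converges to $a$ in $H^2$.

Finally, $\E[\theta_n\mid\Hcal_n]=s_n-\E[\varepsilon_n\mid\Hcal_n]=s_n-\nu_n/(q\tau_n)$.
Comparing coefficients with Lemma~\ref{lem:identities}(c) gives
\[ q\sum_kC_{n,n-k}(q)z^k=1-\frac{a_n(z)}{q\tau_n}\to1-e^{-\ell(z)}\quad\text{in }H^2.\qedhere \]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:steady}]
If $\int f=0$, then $\Phi_\delta=0$ and $\bar p(\delta)=0$.
So suppose $\int f>0$.
Define $U=e^{-\ell}=1-qG$, $U_0=U(0)$, and
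\[ S(z)=\sum_{k\ge0}S_kz^k=\frac{\partial\ell(z)}{\partial q}=\int\frac{f/(1+qf)}{1-ze^{-i\omega}}. \]
All coefficients are real because $f$ is even.
We have $\re S\ge S_0/2>0$ in the disc, and $|U|^2=U_0/(1+qf)$ on the circle.

The two-sided sequences $(qG_{|k|})$ and $(qS_{|k|})$ are the Fourier coefficients of
\[ 1+U_0-2\re U\qquad\text{and}\qquad1-|U|^2/U_0. \]
The second function is nonnegative, and the first exceeds it by $|U-U_0|^2/U_0$.
So
\begin{equation}
(G_{|k|})\text{ and }(G_{|k|}-S_{|k|})\text{ are positive semidefinite sequences.} \label{eq:psd}
\end{equation}
Differentiating~\eqref{eq:G} gives $-q\,\partial G/\partial q=G-S+qGS$.
Since $\Phi_\delta=\int|G(\sqrt\delta e^{i\omega})|^2$, it follows that
\[ -\frac q2\Phi_\delta'(q)=\sum_{k\ge0}\delta^kG_k(G_k-S_k)+q\int|G(\sqrt\delta e^{i\omega})|^2\re S(\sqrt\delta e^{i\omega}). \]
The second term is positive.
By~\eqref{eq:psd} and the Schur product theorem, the summable sequence $\delta^{|k|}G_{|k|}(G_{|k|}-S_{|k|})$ is positive semidefinite.
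So its sum over $\Z$ and its value at zero are nonnegative, and the first term is their average.
Thus $\Phi_\delta'<0$.

Parseval's identity and $\int|U|^2=U_0(1-qS_0)$ give
\begin{equation}
\Phi_1(q)=\frac{1-U_0-qU_0S_0}{q^2}=-G_0'(q)\le\frac{G_0(q)}q\le\frac1{q^2}. \label{eq:phi1}
\end{equation}
So $\Phi_1$ is continuous, $\Phi_\delta(q)\to0$ as $q\to\infty$, and $\bar p(\delta)\le1/\sqrt c$.
As $q\to0$, we have $\ell(0)\to0$ and $\ell(0)/q\uparrow\int f$, so $G_0(q)\to\int f$.
This gives the condition for $\bar p(0)>0$.

Since $\Phi_\delta$ is nondecreasing in $\delta$, so is $\bar p(\delta)$.
Finally, $G_0$ is decreasing, and $G_0(q)+cq$ has derivative $c-\Phi_1(q)\le c-\Phi_\delta(q)\le0$ for $q\le\bar p(\delta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:merge}]
Assume $J(\mathbb P,\mathbb P')<\infty$ and fix $N$.
For each agent, consider the normal law with mean zero and covariance matrix $\Var((\theta_1,\ldots,\theta_N)\mid\Hcal_n)$.
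Let $J_n$ be the Jeffreys divergence between these two laws.
Then $J_0\le J(\mathbb P,\mathbb P')$ and $J_N\ge0$.
So it suffices to show, by induction on $n\le N$, that
\[ 2J_{n-1}-2J_n\ge c(p_n-p_n')^2. \]

Since $J_{n-1}$ is finite, $R_n$ and $R_n'$ are both zero or both positive.
In the first case, neither agent buys and nothing changes.
In the second case, the update at date $n$ reweights each law by a function of $\theta_n$ alone, namely $e^{-p_n\theta_n^2/2}$ or $e^{-p_n'\theta_n^2/2}$.
So it preserves the conditional laws given $\theta_n$.
These are normal with means linear in $\theta_n$.
Each Kullback-Leibler divergence between them is therefore a constant plus a nonnegative multiple of $\theta_n^2$.
With $\phi(t)=t+1/t-2$, the chain rule gives
\begin{align*}
2J_{n-1}&=\phi(R_n/R_n')+\alpha+\beta R_n+\beta'R_n',\\
2J_n&=\phi(V_n/V_n')+\alpha+\beta V_n+\beta'V_n'
\end{align*}
for some $\alpha,\beta,\beta'\ge0$.

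Let $M=\max\{R_n,\sqrt c\}$ and $M'=\max\{R_n',\sqrt c\}$.
By~\eqref{eq:myopic}, $p_n-p_n'=1/M'-1/M$ and $R_n/R_n'=(M/M')(V_n/V_n')$.
The two factors lie weakly on the same side of one.
For such numbers $t$ and $t'$,
\[ \phi(tt')-\phi(t)-\phi(t')=(t-1)(t'-1)\left(1+\frac1{tt'}\right)\ge0. \]
Since $V_n\le R_n$ and $V_n'\le R_n'$, we obtain
\[ 2J_{n-1}-2J_n\ge\phi(M/M')=MM'(p_n-p_n')^2\ge c(p_n-p_n')^2. \]

For sharpness, take priors with independent states that differ only in $R_1,R_1'>\sqrt c$.
Then $2J=R_1R_1'(p_1-p_1')^2$, and $R_1R_1'$ can be arbitrarily close to $c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:myopic}]
By~(F1) and Proposition~\ref{prop:merge}, the myopic policies under equivalent priors differ by a square-summable sequence.
So we may assume that the prior $\mathbb P$ is a reference law.

The shifted sequence $(\theta_{n+1})_{n\in\N}$ has the same law of $d$th differences as $(\theta_n)$.
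Given all differences of the original sequence, $(\theta_2,\ldots,\theta_{d+1})$ is an invertible affine function of $(\theta_1,\ldots,\theta_d)$.
So it is nonsingular given the differences of the shifted sequence, whose law is therefore equivalent to $\mathbb P$.
Let $\mathbb P'$ be the law of the shifted sequence after reweighting $\mathbb P$ by $e^{-p_1^*\theta_1^2/2}$.
Then $\mathbb P'$ is also equivalent to $\mathbb P$.
Its covariances are those of $(\theta_{n+1})$ given $s_1$, so its myopic policy is $(p_{n+1}^*)$.
Proposition~\ref{prop:merge} gives $\sum_n(p_{n+1}^*-p_n^*)^2<\infty$.

Let $a$ be a limit point of the bounded sequence $(p_n^*)$.
Along a subsequence, $p_{n-k}^*\to a$ for every $k\ge0$.
So $a\ge\bar p(0)$ by Lemma~\ref{lem:lower}.
It remains to show that $a\le\bar p(0)$ when $a>0$.
In that case, at late dates in the subsequence,
\[ \sqrt c=V_n=\Var(\varepsilon_n\mid\Hcal_n)=\frac1{p_n^*}-\frac1{(p_n^*)^2\Var(s_n\mid\Hcal_{n-1})}. \]
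Fix $L>d$, and take $\tilde a_{Lk}$ and $\tilde\tau_L$ from the proof of Lemma~\ref{lem:constant} with $q=a$.
Then
\[ \Var(s_n\mid\Hcal_{n-1})\le\Var\Bigl(\sum_k\tilde a_{Lk}s_{n-k}\Bigr)\to\tilde\tau_L \]
along the subsequence, because the sum involves the states only through their $d$th differences.
So $\sqrt c\le1/a-1/(a^2\tilde\tau_L)$.
Letting $L\to\infty$ gives $\sqrt c\le G_0(a)$, and hence $a\le\bar p(0)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:forward}]
Write $p=p^\dag$.
Lemma~\ref{lem:foc} gives $C_{mn}(p)^2\le V_mV_n\le c$.

Suppose $p_n\to a$.
Then $a\ge\bar p(0)>0$ by Lemma~\ref{lem:lower}.
Lemma~\ref{lem:constant} implies $C_{mj}(a)\to0$ for each fixed $j$, and then Lemma~\ref{lem:identities}(d) gives $D_m(p,a)\to0$.
By Lemma~\ref{lem:identities}(b), $C_{n+k,n}(p)\to G_k(a)$ for each $k$.
So $V_n\to G_0(a)$ and $c=\lim B_n(p)=\Phi_\delta(a)$.

\medskip\noindent\emph{Part (i).}
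Let $q=\bar p(0)$ and $w_k=G_k(q)^2$.
The sequence $(w_{|k|})$ is summable, and positive semidefinite by~\eqref{eq:psd}.
So $\sum_kw_kz^k$ has real part at least $w_0/2$ on the closed disc.
By~(F4), its reciprocal has absolutely summable coefficients $v_k$, with $v_0>0$.
Write $(w*x)_n=\sum_{k\ge0}w_kx_{n-k}$, where $x_j=0$ for $j\le0$.
Then $x=v*(w*x)$.

Assume $\delta\le1/2$, and let $A$ denote constants that depend only on the prior and $c$.
By~\eqref{eq:foc},
\begin{equation}
V_n(p)\le\sqrt c\text{ for all }n,\qquad\text{and}\qquad V_n(p)\ge\sqrt c-A\delta\text{ if }p_n>0. \label{eq:near}
\end{equation}
So every coordinatewise limit point of $p$ as $\delta\to0$ satisfies the myopic conditions.
Since $p_j\le2/\sqrt c$, it follows that $p_j\to p_j^*$ for each $j$.

\emph{Step 1: $\limsup_n|p_n-q|\to0$ as $\delta\to0$.}
Fix a small $\eta\in(0,q/2)$ and let $\delta\le\eta^2$.
By Proposition~\ref{prop:myopic}, there is $n_0$ with $|p_j^*-q|<\eta$ for $j\ge n_0$.
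By Lemmas~\ref{lem:constant} and~\ref{lem:identities}(a,d), there is $n_1\ge n_0$ such that
\begin{equation}
\bigl|V_n(q+\tilde x)-\sqrt c+(w*\tilde x)_n\bigr|\le A\eta^2 \label{eq:linear}
\end{equation}
whenever $n\ge n_1$ and the policy $q+\tilde x$ has $\sup_j|\tilde x_j|\le2/\sqrt c$ and $|\tilde x_j|\le\eta$ for $n_0\le j\le n$.
Choose $n_2>n_1$ with $\sum_{k>n_2-n_1}|v_k|\le\eta^2$.
These three dates do not depend on $\delta$.
So, for small $\delta$, the sequence $x=p-q$ has $|x_j|\le\eta$ for $n_0\le j\le n_2$.

Suppose there is a first date $n>n_2$ with $|x_n|>\eta$.
Let $\pm$ be the sign of $x_n$, and let $\tilde x$ equal $x$ except that $\tilde x_n=\pm\eta$.
For $n_1\le j<n$ we have $p_j>0$, so~\eqref{eq:near} and~\eqref{eq:linear} give $|(w*\tilde x)_j|\le A\eta^2$.
If $x_n>\eta$, then $V_n(q+\tilde x)\ge V_n(p)\ge\sqrt c-A\delta$.
If $x_n<-\eta$, then $V_n(q+\tilde x)\le V_n(p)\le\sqrt c$.
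In both cases, \eqref{eq:linear} gives $\pm(w*\tilde x)_n\le A\eta^2$.
Hence
\[ \eta=\pm\sum_{k\ge0}v_k(w*\tilde x)_{n-k}\le A\eta^2, \]
where the choice of $n_2$ controls the terms with $n-k<n_1$.
This is impossible for small $\eta$.
So $|x_n|\le\eta$ for all $n\ge n_0$.

\emph{Step 2: convergence.}
Let $q'=\bar p(\delta)$ and $w_k'=G_k(q')^2$.
Since $0\le\Phi_\delta-\Phi_0\le\delta\Phi_1$, we have $q'\to q$ as $\delta\to0$.
Each $G_k$ and $\Phi_1$ is continuous, so $\|w'-w\|_1\to0$.

Now let $x=p-q'$ and $\xi=\limsup_n|x_n|$.
By Step~1, $\xi\to0$ as $\delta\to0$, and for small $\delta$ we have $p_n\ge q/2$ at all late dates.
Lemma~\ref{lem:identities}(d,b) gives
\[ \limsup_mD_m(p,q')\le A\xi^2\qquad\text{and}\qquad\limsup_n|C_{n+k,n}(p)-G_k(q')|\le A\xi \]
for every $k$.
At late dates $B_n(p)=c=\Phi_\delta(q')$.
Isolating the terms with $k=0$ in this equality gives $\limsup_n|V_n(p)-G_0(q')|\le A\delta\xi$.
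So Lemma~\ref{lem:identities}(a) gives $\limsup_n|(w'*x)_n|\le A(\delta+\xi)\xi$.
Replacing $w'$ by $w$ and convolving with $v$ yields
\[ \xi\le A\bigl(\delta+\xi+\|w'-w\|_1\bigr)\xi. \]
Thus $\xi=0$ for small $\delta$.

\medskip\noindent\emph{Part (ii).}
Choose $g$ with $K_m\succeq I/g$ for all $m$, and let $q=\bar p(\delta)$.
We verify the hypotheses of Lemma~\ref{lem:turnpike} with a constant $\kappa$ that does not depend on $\delta$.

Fix $q_0>0$ with $G_0(q_0)>\sqrt c$.
Lemma~\ref{lem:identities}(a) and $K_n^{-1}\preceq gI$ give
\begin{align*}
\sqrt c\ge V_n(p)&\ge V_n(q_0)-\sum_{j\le n}C_{nj}(q_0)^2\left(p_j-q_0-\frac{(p_j-q_0)^2}{g+p_j}\right)\\
&\ge V_n(q_0)-(g+q_0)\sum_{j\le n}C_{nj}(q_0)^2\frac{p_j}{g+p_j}.
\end{align*}
By Lemma~\ref{lem:constant}, the last sum is bounded away from zero for large $n$, while its terms with $j\le n-L$ contribute arbitrarily little when $L$ is large.
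So there are $L$ and $\mu\in(0,\bar p(0)]$, independent of $\delta$, such that any $L$ consecutive dates include a \emph{good} date, meaning one with precision at least $\mu$.
The same holds for every $p^T$ because $q\ge\bar p(0)$.

Let $r$ be as in the definition of regularity, and let $m\ge rL$.
Each $j\le m$ lies in a block of $rL$ consecutive dates within $\{1,\ldots,m\}$.
This block contains $r$ good dates.
Estimate $\theta_j$ by the value at $j$ of the polynomial of degree below $r$ that interpolates the signals at those dates.
The estimation error is a combination of the signal errors at those dates and of the states in the block.
The combination of states vanishes on polynomials of degree below $r$, so it is a combination of $r$th differences in the block.
All coefficients are bounded in terms of $r$ and $L$, since there are finitely many configurations.

The vector of estimation errors is therefore obtained by applying banded matrices with bounded entries to the $r$th differences and to signal errors with variances at most $1/\mu$.
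By regularity, its covariance matrix is at most $I/\kappa$ for some $\kappa>0$ independent of $\delta$, $T$, and $m$.
This matrix dominates $\Sigma_m(p^T)$.

As $\delta\uparrow1$, the precision $\bar p(\delta)$ rises to some $q_1\le1/\sqrt c$.
We have $\Phi_\delta(q_1)\le c$ for every $\delta<1$, and so $\Phi_1(q_1)\le c$.
Since $\Phi_1$ is continuous, \eqref{eq:gap} holds for $\delta$ close to one.

\medskip\noindent\emph{Part (iii).}
Let $g=1/\lambda$, $\kappa=1/\sqrt c-g$, and $q=\bar p(\delta)$.
Then $\kappa>g$.
Under any policy, $R_n\ge\Var(\theta_n\mid\theta_1,\ldots,\theta_{n-1})\ge\lambda$.
So $p_n=1/V_n-1/R_n\ge\kappa$, and likewise $q\ge1/G_0(q)-g\ge\kappa$.
Hence $\Sigma_m(p^T)\preceq I/\kappa$.
By~\eqref{eq:phi1},
\[ \Phi_1(q)-c\le\frac{\sqrt c}\kappa-c=\frac{cg}\kappa. \]
So~\eqref{eq:gap} holds and Lemma~\ref{lem:turnpike} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cycle}]
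Consider a stationary Gaussian sequence indexed by $\Z$ with finitely supported autocovariances $\gamma_k$.
Suppose it is observed with precision $q$ at every odd date in $\Z$ and never at even dates.
Define $C_{mn}$ and $B_n$ using the infinite history.
Then $B_n$ depends only on the parity of $n$.
We choose $\gamma$ and $q$ so that $B_1>B_2$.

\emph{Step 1: weak signals.}
Let $K$ be the covariance operator on $\ell^2(\Z)$, which is bounded.
Let $\Pi$ project onto the odd dates up to $m$.
The posterior covariance operator at date $m$ is $K-qK\Pi K+O(q^2)$ in norm, uniformly in $m$.
So
\[ C_{mn}=\gamma_{m-n}-q\sum_{j\le m,\ j\text{ odd}}\gamma_{m-j}\gamma_{n-j}+O(q^2). \]
Squaring and substituting $k=m-n$ and $l=m-j$ gives $B_1-B_2=-2qQ+O(q^2)$, where
\[ Q=\sum_{k\ge0}(-\delta)^k\gamma_kQ_k\qquad\text{and}\qquad Q_k=\sum_{l\ge0}(-1)^l\gamma_l\gamma_{l-k}. \]

\emph{Step 2: making $Q$ negative.}
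Let $\beta_0=3$, $\beta_{\pm1}=1$, and $\beta_k=0$ otherwise.
For $\eta,t>0$, let $\omega_t=\pi/2+t$ and
\[ \gamma_k=\beta_k+e^{-\eta t|k|}\cos(\omega_tk). \]
This is an autocovariance sequence with spectral density at least $3+2\cos\omega\ge1$.
For $l\ge k+2$,
\[ (-1)^l\gamma_l\gamma_{l-k}=\tfrac12e^{-\eta t(2l-k)}\left((-1)^l\cos(\omega_tk)+\cos(2tl-\omega_tk)\right). \]
The alternating terms have a bounded sum, and the others form a Riemann sum.
So, as $t\to0$,
\[ tQ_k\to\frac12\int_0^\infty e^{-2\eta u}\cos(2u-\pi k/2)\,\mathrm du=\frac{\eta\cos(\pi k/2)+\sin(\pi k/2)}{4(1+\eta^2)}. \]
Also $\gamma_k\to\beta_k+\cos(\pi k/2)$, and $|tQ_k|\le t\sum_{l\in\Z}\gamma_l^2$ is uniformly bounded.
Dominated convergence gives
\[ tQ\to\frac1{4(1+\eta^2)}\left(\eta\left(3+\frac1{1-\delta^2}\right)-\delta\right). \]
This limit is negative for small $\eta$.
Fix $\eta$ and $t$ with $Q<0$.

Now multiply $\gamma_k$ by $\max\{1-|k|/N,0\}$.
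This makes $\gamma$ finitely supported.
It averages the spectral density against the Fej\'er kernel, so the density remains at least one.
For large $N$ we still have $Q<0$.
Fix such an $N$, and a small $q>0$ with $B_1>B_2$.

\emph{Step 3: making $\int f$ large.}
Fix $Z>\sqrt{B_1}$.
Add to the state an independent stationary Gaussian sequence $\zeta$ with autocovariances $Z\max\{1-|k|/M,0\}$.
We claim that each $C_{mn}$ converges to its original value as $M\to\infty$.

Revealing $\zeta$ restores the original problem.
So the new posterior covariance matrix of the states at dates $n$ and $m$ dominates the original one, and it suffices to show that its diagonal entries converge.
Each original posterior mean is a mean-square limit of finite combinations of signals.
We may take their weights to sum to one, because spreading any shortfall evenly over many signals changes the combination arbitrarily little.
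Apply the same weights to the new signals.
The extra error is a fixed finite combination of the $\zeta_j$ whose coefficients sum to zero, so it has variance $O(1/M)$.
This proves the claim.

Since $|C_{mn}|\le\gamma_0+Z$, the values $B_1$ and $B_2$ converge too.
So for large $M$ we have $B_1>B_2$ and $\int f=\gamma_0+Z>\sqrt{B_1}$.
Multiplying all covariances by a constant and dividing $q$ by it preserves these inequalities and multiplies $B_1$ by its square.
So we may take $B_1=c$.

\emph{Step 4: the prior.}
Let the prior have the covariances of $(\theta_n)_{n\in\N}$ given the signals at negative odd dates.
The policy $(q,0,q,0,\ldots)$ then has $B_n=c$ at odd dates and $B_n<c$ at even dates.
By Lemma~\ref{lem:foc}, it is the unique optimum.

Choose $L$ so that the autocovariances vanish at lags $L$ and beyond.
Then $(\theta_n)_{n\ge L}$ is independent of the inherited signals and keeps its stationary law.
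The spectral density is bounded away from zero, so the state is white noise plus an independent sequence.
The white noise at positive dates is independent of the inherited signals.
So the eigenvalues of the $K_m$ are bounded away from zero.
For the same reason, $(\theta_1,\ldots,\theta_{L-1})$ is nonsingular given $(\theta_n)_{n\ge L}$ under both the prior and the stationary law.
These laws are therefore equivalent, and the prior is admissible.
Finally, $K_m$ is dominated by the stationary covariance matrix, whose spectral density is bounded.
So the prior is regular.
\end{proof}

\end{document}
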